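\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}

\title{Same Limit, Simpler Proof:\\ The Implicit Bias of Language Models from One Step of SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language models with equal pre-training loss can transfer differently. Liu, Xie, Li and Ma explain this by a theorem on implicit bias: once the loss is minimal, SGD follows the gradient flow of the trace of the Hessian along the manifold of minimizers. Their proof rests on a general limit theory for stochastic processes with large drift. We give an elementary, self-contained proof with the same $\mathcal C^3$ smoothness of the loss. It projects each iterate to a nearest minimizer and subtracts one quadratic term, after which the expected motion in a single step is an Euler step of the flow. We also revisit their second theorem, that the flattest transformer on a bracket language transfers downstream, and replace its case analysis by one sum of squares. This yields the exact probability of transfer, which tends to one exponentially fast but is smaller than the stated bound $1-2^{-n}$.
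\end{abstract}

\section{Introduction}

Pre-training loss is the usual yardstick for a language model, but it does not determine how useful the model is. \citet{liu} exhibit models with nearly the same optimal loss and different downstream accuracy, and attribute the difference to the optimizer. Their main theorem (Theorem 4.3 in the arXiv version) says that, over order $\eta^{-2}$ steps with learning rate $\eta\to0$, SGD moves along the minimizers by gradient flow on the trace of the Hessian.

Their proof checks that the noise covariance equals the Hessian and then quotes Corollary 5.2 of \citet{li}. The difficulty lies in that corollary, which has three ingredients:
\begin{itemize}
\item the map $\Phi$ that sends a point to its limit under gradient flow, and a theorem of \citet{falconer} on the smoothness of this map;
\item the weak convergence theorem of \citet{katz}, with an additional argument to handle its stopping times;
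\item a computation of the first and second derivatives of $\Phi$.
\end{itemize}

In this paper we show that all three can be avoided. The reason is that the gradient noise of a language model has no component tangent to the minimizers. The nearest minimizer therefore moves so little that a Taylor expansion of one step describes it. Section~\ref{sec:sgd} proves the theorem this way, with convergence uniform in time. Beyond calculus and linear algebra, the proof uses only the inequalities of Markov and Doob, polynomial approximation, and the Arzel\`a--Ascoli theorem.

Why should a flat model transfer? The other theorem in the main text of \citet{liu} (Theorem 6.1) answers this for a one-layer transformer on a bracket language. Section~\ref{sec:dyck} gives a short proof by completing a square and flipping all signs. We do not prove the printed success probability $1-2^{-n}$, because it is false for every sample size $n\ge1$. We compute the exact probability, and show that $2n+2$ samples give the confidence claimed for $n$.

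\section{Related Work}

\paragraph{SGD near a manifold of minimizers.}
\citet{blanc} discovered that fluctuations normal to the manifold produce a tangential drift through the third derivative of the loss. Their analysis is local in time, and \citet{damian} join such local analyses to reach approximate stationary points of a regularized loss. The closest work to ours is \citet{li}, who obtain the limiting trajectory. Recent extensions to other noise models \citep{shalova} and to Adam \citep{zhang} also build on Katzenberger's framework. \citet{gu} obtain error bounds, under more smoothness, from moments of $\Phi$ over blocks of steps. These works allow more general noise and initializations than the theorem considered here requires.

\paragraph{Averaging by correctors.}
Adding a small term to cancel a fast variable is the perturbed test function method \citep{psv,kushner}. Our final compactness step is the ODE method of stochastic approximation \citep{kc}. A Lyapunov operator already appears in the formulas for the second derivative of $\Phi$ \citep{parsons,li}, and our correction corresponds to the quadratic Taylor term of $\Phi$ in the normal directions. Our contribution is to show that this term alone, attached to a nearest point, gives a complete proof. We never construct $\Phi$.

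\paragraph{Flattest interpolating networks.}
Bounding the trace of the Hessian by balancing the two layers through AM--GM is the starting point of \citet{liu}, and our sum of squares is an exact form of their inequality. Related bounds are used to study generalization by \citet{wen} and \citet{vardhan}. What we add is the contribution of neurons at the kink of the ReLU, which makes the equality case linear.

\section{A Quadratic Correction Reveals the Drift Toward Flat Solutions}\label{sec:sgd}

\paragraph{Masked language modeling.}
We use the setting of \citet{liu}. A sample $\xi=(x,t)$ consists of a sentence of fixed length over a finite vocabulary and a masked position. From the masked sentence $x_{-t}$, the model computes a probability vector $f_\theta(x_{-t})$, whose entries are positive and $\mathcal C^2$ in $\theta\in\R^d$. The loss and the stochastic gradient are
\[
L(\theta)=\E\big[-\log[f_\theta(x_{-t})]_{x_t}\big],\qquad g(\theta,\xi)=-\nabla_\theta\log[f_\theta(x_{-t})]_{x_t}.
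\]
Let $\Gamma$ be the set of global minimizers. We work in their \emph{saturation regime}, where $f_\theta(x_{-t})=\Pr(\cdot\mid x_{-t})$ for $\theta\in\Gamma$. SGD starts at $\theta_0=\bar\theta\in\Gamma$ and sets $\theta_{k+1}=\theta_k-\eta g(\theta_k,\xi_k)$ with independent samples $\xi_k$.

\begin{assumption}\label{ass}
$L$ is $\mathcal C^3$. For some $1\le M\le d$, the set $\Gamma$ is a $\mathcal C^2$ submanifold of dimension $d-M$, on which $\nabla^2L$ has rank $M$.
\end{assumption}

For $p\in\Gamma$, write $H_p=\nabla^2L(p)$, and let $\Pi_p$ be the orthogonal projection onto the tangent space. Language modeling enters through the classical identity of Bartlett, as it does in \citep{liu}.

\begin{lemma}\label{lem:bartlett}
For $p\in\Gamma$, we have $\E[g(p,\xi)g(p,\xi)^\top]=H_p$, and $\Pi_pg(p,\xi)=0$ almost surely.
\end{lemma}

The limiting dynamics is the following ODE on $\Gamma$:
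\begin{equation}\label{eq:ode}
\frac{d\hat\theta}{dt}=b(\hat\theta),\qquad \hat\theta(0)=\bar\theta,\qquad\text{where }b(p)=-\frac14\Pi_p\nabla\Tr[\nabla^2L](p).
\end{equation}
Like \citet{liu}, we speak of \emph{the} solution on $[0,K]$. This means that any solution on $[0,t]$ with $t\le K$ agrees with it. Their statement presupposes this uniqueness, since SGD cannot have two different limits. It is automatic when $L$ is $\mathcal C^4$; see also Appendix~\ref{app:unique}.

\paragraph{Main intuitions.}
Split the iterate as $p+r$, where $p$ is a nearest point of $\Gamma$. Up to negligible errors, the expected increment of $p$ is linear in $rr^\top$. The expected increment of $rr^\top$ is an invertible linear function of $rr^\top-\frac\eta2(I-\Pi_p)$. We can therefore choose a linear map $A$ so that $rr^\top$ cancels from the expected increment of $p-A[rr^\top]$. What remains is $\eta^2b(p)$. The correction $A[rr^\top]$ is itself tiny, so $p$ follows the ODE.

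\begin{theorem}[Theorem 4.3 of \citep{liu}]\label{thm:sgd}
Under Assumption~\ref{ass}, let $\hat\theta$ be the solution of \eqref{eq:ode} on $[0,K]$. As $\eta\to0$,
\[
\max_{0\le k\le K/\eta^2}\|\theta_k-\hat\theta(k\eta^2)\|\longrightarrow0\quad\text{in probability}.
\]
In particular, $\theta_{\lfloor K/\eta^2\rfloor}$ converges in distribution to $\hat\theta(K)$.
\end{theorem}

The full proof is in Appendix~\ref{app:sgd}. With batch size $B$, the covariance in Lemma~\ref{lem:bartlett} becomes $H_p/B$. The same proof applies with $\frac{\eta}{2B}(I-\Pi_p)$ in place of $\frac\eta2(I-\Pi_p)$, and gives the drift $b/B$.

\section{One Sum of Squares Identifies the Flattest Models on a Bracket Language}\label{sec:dyck}

We now turn to the synthetic setting of \citet{liu}. The notation here is independent of Section~\ref{sec:sgd}.

\paragraph{Data and encoding.}
Sentences have even length $T$. Position $t$ is encoded in $\R^{2T}$ as $x_t=e_t$ for an opening bracket and $x_t=-e_t$ for a closing one. A pre-training input is a uniform sentence with equally many brackets of each kind, in which a uniform position $t$ is overwritten by $\pm e_{T+t}$ with a random sign. Let $\mathcal X$ be the set of these inputs, and note that $\mathcal X=-\mathcal X$. A downstream input has $T$ independent uniform brackets and no mask. In both tasks, the target is the excess of closing brackets,
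\[
g^*(x)=\langle v^*,z(x)\rangle,\qquad z(x)=\sum_{t=1}^Tx_t,\qquad v^*=(-\mathbf 1_T,\mathbf 0_T).
\]
On $\mathcal X$ it equals $\pm1$.

\paragraph{Model.}
The parameters are $\psi=(Q,K,V)$ and $u\in\R^m$. With $\sigma$ the ReLU and $V_i$ the rows of $V$,
\[
f_{\psi,u}(x)=\frac1m\sum_{i=1}^mu_i\sigma(s_i),\qquad s_i=\langle V_i,h\rangle,\qquad h=\sum_{j=1}^Ta_jx_j,\qquad a=\mathrm{softmax}\big(\langle Qx_1,Kx_j\rangle\big)_{j\le T}.
\]
Both tasks use squared error, and $L(\psi,u)$ denotes the pre-training loss.

\paragraph{Flatness.}
A ReLU network need not have a Hessian. At a zero $\theta=(\psi,u)$ of $L$, put
\begin{equation}\label{eq:S}
S(\theta)=\lim_{\epsilon\to0}\sum_e\frac{L(\theta+\epsilon e)-2L(\theta)+L(\theta-\epsilon e)}{\epsilon^2},
\end{equation}
where $e$ runs over the coordinate vectors. The limit exists because $f$ has one-sided directional derivatives. It equals $\Tr[\nabla_\psi^2L]+\Tr[\nabla_u^2L]$ whenever that is defined. We call a zero of $L$ \emph{flattest} if it minimizes $S$. The minimum turns out to be attained at a point near which $L$ is smooth. Hence every minimizer of the classical trace is flattest in our sense, and is covered by the theorem below.

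\paragraph{Main intuitions.}
Completing a square in $S$ shows that a flattest model has $s_i=u_ig^*(x)/\sqrt T$ whenever $s_i\ge0$. Both sides are odd in $x$, so the restriction $s_i\ge0$ can be dropped. Each neuron thus computes a multiple of $\sigma(g^*)$ or $\sigma(-g^*)$, and one downstream example of each sign determines the head.

\begin{theorem}[Exact form of Theorem 6.1 of \citep{liu}]\label{thm:dyck}
Let $m\ge2$ and let $T\ge4$ be even. Flattest models exist. Let $(\hat\psi,\hat u)$ be any of them, and let $\tilde u$ be the minimum-norm head on $\hat\psi$ that fits $n\ge1$ independent downstream examples. Then $(\hat\psi,\tilde u)$ has zero downstream population loss if and only if the examples include a positive and a negative target. This has probability
\[
1-2\Big(\frac{1+q}2\Big)^n+q^n,\qquad q=2^{-T}\binom T{T/2}.
\]
\end{theorem}

For $T\ge6$ we have $q\le5/16$, so the failure probability is at most $2(21/32)^n\le2^{1-n/2}$. It is also at least $((1+q)/2)^n>2^{-n}$, so the bound printed in \citep{liu} cannot hold. For instance, one example never suffices. The proof is in Appendix~\ref{app:dyck}.

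\section{Conclusion}

The drift of SGD toward flat language models follows from two one-step expansions and a linear cancellation between them. On the bracket language, transfer of the flattest model follows from a sum of squares and a symmetry. The first argument relies on the absence of tangential noise. It would be interesting to find an equally short treatment of general noise, where the limit is a diffusion.

\appendix

\section{Deferred Proofs for Section~\ref{sec:sgd}}\label{app:sgd}

\subsection{Proof of Theorem~\ref{thm:sgd}}

\paragraph{Two linear maps.}
The set $\Gamma$ is closed, so the set $\cN$ of its points within distance $2$ of $\hat\theta([0,K])$ is compact. Differentiating $\nabla L=0$ along $\Gamma$ gives $H_p\Pi_p=0$. Since $H_p\succeq0$ has rank $M$, there is $\lambda>0$ with $H_p+\Pi_p\succeq\lambda I$ on $\cN$. For a $d\times d$ matrix $X$, define
\[
\cL_p[X]=(H_p+\Pi_p)X+X(H_p+\Pi_p),\qquad G_p[X]=\frac12\Pi_p\sum_{i,j}X_{ij}\,\partial_i\partial_j\nabla L(p).
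\]
Both maps are continuous in $p$. The eigenvalues of $\cL_p$ are sums of two eigenvalues of $H_p+\Pi_p$, so $\cL_p$ is invertible.

For a tangent vector $v$, we have $0\le L(p+sv)-L(p)=\frac{s^3}6\nabla^3L(p)(v,v,v)+o(|s|^3)$ for both signs of $s$. The cubic form therefore vanishes on the tangent space, and polarization gives $G_p[\Pi_p]=0$. Hence
\begin{equation}\label{eq:b}
b(p)=-\tfrac12G_p[I]=-\tfrac12G_p[I-\Pi_p].
\end{equation}

\paragraph{Stopping.}
Let $p_k$ be a point of $\Gamma$ nearest to $\theta_k$, with ties broken by a fixed rule. Put
\[
r_k=\theta_k-p_k,\qquad R_k=r_kr_k^\top,\qquad w_k=\eta\|r_k\|^2+\eta^2.
\]
Then $\Pi_{p_k}r_k=0$ and $r_0=0$. Let $\tau$ be the first $k$ at which
\[
\|r_k\|>\eta^{1/5},\qquad\text{or}\qquad\|p_k-\hat\theta(k\eta^2)\|>1,\qquad\text{or}\qquad k=\lfloor K/\eta^2\rfloor.
\]
We write $\Delta Y_k=Y_{k+1}-Y_k$, and $\E_k$ for expectation given $\xi_0,\dots,\xi_{k-1}$. All $O(\cdot)$ and $o(\cdot)$ bounds refer to $\eta\to0$ and are uniform over sample paths and over $k<\tau$. The following Taylor expansion is proved in Appendix~\ref{app:lemmas}.

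\begin{lemma}[One step]\label{lem:step}
For small $\eta$ and $k<\tau$, we have $p_{k+1}\in\cN$ and, with $p=p_k$,
\begin{align}
\Delta p_k&=O(\eta\|r_k\|),\qquad\Delta r_k=O(\eta),\qquad\|\Delta R_k\|^2=O(\eta w_k),\label{eq:size}\\
\E_k\Delta p_k&=-\eta\,G_p[R_k]+o(w_k),\label{eq:slow}\\
\E_k\Delta R_k&=-\eta\,\cL_p\big[R_k-\tfrac\eta2(I-\Pi_p)\big]+o(w_k).\label{eq:fast}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
\textbf{Step 1: the iterates stay near $\Gamma$.}
Taking the trace in \eqref{eq:fast} gives, for a constant $C$ and small $\eta$,
\[
\E_k\Delta\|r_k\|^2=-2\eta\,r_k^\top H_{p_k}r_k+\eta^2\Tr H_{p_k}+o(w_k)\le-\lambda w_k+C\eta^2.
\]
Together with \eqref{eq:size}, this implies
\[
\E_k\Delta\|r_k\|^4=2\|r_k\|^2\,\E_k\Delta\|r_k\|^2+\E_k(\Delta\|r_k\|^2)^2\le O(\eta w_k).
\]
Sum each inequality over $k<\tau$ and take expectations. Since $r_0=0$ and $\tau\eta^2\le K$, we obtain in turn
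\begin{equation}\label{eq:budget}
\E\sum_{k<\tau}w_k\le CK/\lambda,\qquad\E\|r_\tau\|^4=O(\eta).
\end{equation}
By Markov's inequality, $\Pr(\|r_\tau\|>\eta^{1/5})=O(\eta^{1/5})$.

\textbf{Step 2: the correction cancels $R_k$.}
Let $A_p=G_p\circ\cL_p^{-1}$. Apply $A_{p_k}$ to \eqref{eq:fast}, subtract the result from \eqref{eq:slow}, and use \eqref{eq:b}:
\begin{equation}\label{eq:key}
\E_k\big[\Delta p_k-A_{p_k}[\Delta R_k]\big]=\eta^2b(p_k)+o(w_k).
\end{equation}
We want to sum this by parts, but $A_p$ is only continuous in $p$. So take polynomial maps $p\mapsto A^\eta_p$ that converge to $A_p$ uniformly on $\cN$ as $\eta\to0$. By passing through a fixed approximating sequence slowly enough, we keep their Lipschitz constants on $\cN$ below $\eta^{-1/10}$. Since $\E_k\Delta R_k=O(w_k)$, equation \eqref{eq:key} also holds for $A^\eta$.

Define $y_k=p_k-A^\eta_{p_k}[R_k]$. Then
\[
\Delta y_k=\Delta p_k-A^\eta_{p_k}[\Delta R_k]-(A^\eta_{p_{k+1}}-A^\eta_{p_k})[R_{k+1}].
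\]
By \eqref{eq:size}, the last term is $O(\eta^{-1/10}\cdot\eta\|r_k\|\cdot\|r_{k+1}\|^2)=O(\eta^{1/10}w_k)$. Thus $Z_k=\Delta y_k-\eta^2b(p_k)$ satisfies
\[
\E_kZ_k=o(w_k),\qquad\|Z_k\|^2=O(\eta w_k).
\]
Split $Z_k$ into $\E_kZ_k$ and a martingale difference. By \eqref{eq:budget} and Doob's $L^2$ inequality,
\[
\E\max_{n\le\tau}\Big\|\sum_{k<n}Z_k\Big\|\le\E\sum_{k<\tau}\|\E_kZ_k\|+2\Big(\E\sum_{k<\tau}\|Z_k\|^2\Big)^{1/2}=o(1).
\]
Now $y_0=\bar\theta$, and $y_n-p_n=O(\eta^{2/5})$ for $n\le\tau$. Therefore
\begin{equation}\label{eq:euler}
\mathcal E:=\max_{n\le\tau}\Big\|p_n-\bar\theta-\eta^2\sum_{k<n}b(p_k)\Big\|\longrightarrow0\quad\text{in probability}.
\end{equation}

\textbf{Step 3: the Euler scheme converges.}
Let $\mathcal D=\max_{n\le\tau}\|p_n-\hat\theta(n\eta^2)\|$. We claim that $\mathcal D\to0$ along any sequence of learning rates and sample paths with $\eta\to0$ and $\mathcal E\to0$. The curves
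\[
\gamma(t)=\bar\theta+\int_0^{\min(t,\tau\eta^2)}b(p_{\lfloor s/\eta^2\rfloor})\,ds,\qquad0\le t\le K,
\]
are uniformly Lipschitz, and $\gamma(s)$ is within $\mathcal E+O(\eta^2)$ of $p_{\lfloor s/\eta^2\rfloor}$ for $s\le\tau\eta^2$. By Arzel\`a--Ascoli, every subsequence has a further subsequence on which $\gamma$ converges uniformly and $\tau\eta^2$ converges to some $t_*$. The limit curve lies in $\cN$. It solves \eqref{eq:ode} on $[0,t_*]$, because $b$ is uniformly continuous on $\cN$. It therefore equals $\hat\theta$ there, which proves the claim.

By the claim and \eqref{eq:euler}, $\mathcal D\to0$ in probability. With Step 1, this shows that with probability tending to one neither of the first two stopping conditions holds at $\tau$. On that event $\tau=\lfloor K/\eta^2\rfloor$ and $\max_{k\le\tau}\|\theta_k-\hat\theta(k\eta^2)\|\le\mathcal D+\eta^{1/5}$.
\end{proof}

\subsection{Proofs of the Two Lemmas}\label{app:lemmas}

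\begin{proof}[Proof of Lemma~\ref{lem:bartlett}]
Fix a masked sentence, and let $f_a$ be the predicted probability of token $a$. Then
\[
-\nabla^2\log f_a=(\nabla\log f_a)(\nabla\log f_a)^\top-\nabla^2f_a/f_a.
\]
At $p\in\Gamma$ the hidden token equals $a$ with probability $f_a$, so the last term averages to $\nabla^2\sum_af_a=0$. Averaging over masked sentences proves the first claim. The second follows from $\E\|\Pi_pg(p,\xi)\|^2=\Tr(\Pi_pH_p\Pi_p)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Drop the index $k$, mark step $k+1$ by a prime, and write $\delta=p'-p$ and $g=g(\theta_k,\xi_k)$. The update reads
\begin{equation}\label{eq:update}
\delta+r'-r=-\eta g.
\end{equation}
There are finitely many samples and each $g(\cdot,\xi)$ is $\mathcal C^1$, so $g=g(p,\xi_k)+O(\|r\|)=O(1)$. Lemma~\ref{lem:bartlett} then gives $\Pi g=O(\|r\|)$. Since $p'$ is a nearest point, $\|r'\|\le\|r-\eta g\|$. Hence $r'$ and $\delta$ are $o(1)$, and $p'\in\cN$.

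Because $\Gamma$ is $\mathcal C^2$, the projection $\Pi_p$ is $\mathcal C^1$ in $p$. Taylor's formula in finitely many charts covering $\cN$ gives
\[
(I-\Pi)\delta=O(\|\delta\|^2),\qquad\Pi'-\Pi=D_p[\delta]+o(\|\delta\|),
\]
where the linear maps $D_p$ are uniformly bounded. Apply $\Pi$ to \eqref{eq:update} and use $\Pi r=\Pi'r'=0$:
\begin{equation}\label{eq:delta}
\delta=-\eta\Pi g+(\Pi'-\Pi)r'+O(\|\delta\|^2).
\end{equation}
The last two terms are $o(\|\delta\|)$, so $\delta=O(\eta\|r\|)$. Then \eqref{eq:update} gives $\Delta r=O(\eta)$, and so $\Delta R=O(\eta\|r\|+\eta^2)$. This proves \eqref{eq:size}.

These bounds turn \eqref{eq:delta} into $\delta=-\eta\Pi g+D_p[\delta]r+o(w)$. Since $\Pi H=0$, Taylor's formula gives $\E_k\Pi g=\Pi\nabla L(p+r)=G_p[R]+o(\|r\|^2)$. Thus
\[
\E_k\delta=-\eta G_p[R]+D_p[\E_k\delta]\,r+o(w).
\]
The middle term is $o(\|\E_k\delta\|)$. It follows that $\E_k\delta=O(w)$, so the middle term is $o(w)$. This proves \eqref{eq:slow}.

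Finally, \eqref{eq:update} now gives $\E_k\Delta r=-\eta Hr+O(w)$ and $\Delta r=-\eta g(p,\xi_k)+O(\eta\|r\|)$. Insert these into $\Delta R=(\Delta r)r^\top+r(\Delta r)^\top+(\Delta r)(\Delta r)^\top$ and use Lemma~\ref{lem:bartlett}:
\[
\E_k\Delta R=-\eta(HR+RH)+\eta^2H+o(w).
\]
This is \eqref{eq:fast}, because $\cL_p[R]=HR+RH$ and $\cL_p[I-\Pi]=2H$.
\end{proof}

\subsection{A Remark on Uniqueness}\label{app:unique}

Assumption~\ref{ass} alone does not make the solution of \eqref{eq:ode} unique. Take one-token sentences with two equally likely tokens, and logits $\pm s$ with $s(\alpha,\beta)=\beta\exp(-(\alpha^2+\beta^2)^{3/4})$. Then $s$ is $\mathcal C^2$ and $s^2$ is $\mathcal C^3$. The loss $L=\log(2\cosh s)$ is a smooth function of $s^2$, so the assumption holds with $\Gamma=\{\beta=0\}$. The ODE is $\dot\alpha=\frac34\operatorname{sgn}(\alpha)|\alpha|^{1/2}e^{-2|\alpha|^{3/2}}$, which has several solutions starting at $0$. SGD cannot converge to all of them, so the theorem has to be read with uniqueness, as in Section~\ref{sec:sgd}.

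\section{Deferred Proofs for Section~\ref{sec:dyck}}\label{app:dyck}

\subsection{Proof of Theorem~\ref{thm:dyck}}

Write $u^\pm=\sigma(\pm u)$, entry by entry. We deduce the theorem from the following lemma, and then prove the lemma.

\begin{lemma}\label{lem:flat}
The minimum of $S$ is $4/(m\sqrt T)$, and it is attained at a point near which $L$ is smooth. Every flattest model has uniform attention on $\mathcal X$ and satisfies
\begin{equation}\label{eq:form}
V_i=\sqrt T\,u_iv^*\quad\text{for all }i,\qquad\|u^+\|^2=\|u^-\|^2=m\sqrt T.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dyck}]
Let $x$ be a downstream input and $j\ge2$. Since $T\ge4$, the pair $(x_1,x_j)$ also occurs in some input of $\mathcal X$. Attention is uniform there, so $\langle Qx_1,Kx_j\rangle=\langle Qx_1,Kx_1\rangle$. Hence attention is uniform on $x$ too. By \eqref{eq:form}, any head $u'$ gives
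\[
f_{\hat\psi,u'}(x)=\frac{\langle u',\hat u^+\rangle}{\|\hat u^+\|^2}\,\sigma(g^*(x))+\frac{\langle u',\hat u^-\rangle}{\|\hat u^-\|^2}\,\sigma(-g^*(x)).
\]
A positive example fixes the first coefficient at $1$, a negative example fixes the second at $-1$, and a zero target imposes nothing. The vectors $\hat u^\pm$ are orthogonal, so the minimum-norm head sets any unconstrained coefficient to $0$. The population loss is thus zero exactly when both signs occur. A target is zero with probability $q$ and has each sign with probability $(1-q)/2$. Inclusion--exclusion gives the formula.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Fix a zero of $L$ and write $y=g^*(x)=\pm1$ for $x\in\mathcal X$. Let $\chi(s)$ be $1$, $\frac12$ or $0$ according as $s$ is positive, zero or negative. Each coordinate $e$ contributes to \eqref{eq:S} the expected sum of the squared one-sided derivatives of $f$ along $e$ and $-e$. This sum is $2\chi(s_i)s_i^2/m^2$ for $u_i$, and $2\chi(s_i)u_i^2h_j^2/m^2$ for $V_{ij}$. (At $s_i=0$, use $\sigma(h_j)^2+\sigma(-h_j)^2=h_j^2$.) Let $S_{QK}\ge0$ be the contribution of $Q$ and $K$.

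Zero loss gives $\sum_i\chi(s_i)s_iu_iy=m$. Completing the square therefore yields
\begin{equation}\label{eq:sos}
S=\frac4{m\sqrt T}+S_{QK}+\frac2{m^2}\,\E\sum_{i=1}^m\chi(s_i)\left[\Big(s_i-\frac{u_iy}{\sqrt T}\Big)^2+u_i^2\Big(\|h\|^2-\frac1T\Big)\right].
\end{equation}
The tokens of an input are orthonormal, so $\|h\|^2-\frac1T=\sum_j(a_j-\frac1T)^2$. All terms are thus nonnegative.

To attain the bound, take $Q=K=0$ and any $(V,u)$ satisfying \eqref{eq:form} with all $u_i\ne0$, which is possible since $m\ge2$. Then $s_i=u_iy/\sqrt T\ne0$, so $L$ vanishes and is smooth nearby. Changing a single entry of $Q$ or $K$ leaves all scores zero, so $S_{QK}=0$. Hence $S=4/(m\sqrt T)$.

Conversely, in a flattest model every summand under the expectation in \eqref{eq:sos} vanishes. Each input has a neuron with $u_i\sigma(s_i)\ne0$, so attention is uniform and $h=z(x)/T$. Moreover,
\[
\langle V_i-\sqrt T\,u_iv^*,\,z(x)\rangle=0\qquad\text{whenever }s_i(x)\ge0.
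\]
At least one of $x$ and $-x$ has $s_i\ge0$, so this equation holds on all of $\mathcal X$.

It remains to see that the vectors $z(x)$ span $\R^{2T}$. Changing the sign of the mask shows that the span contains $e_{T+t}$. It then contains $\zeta-\zeta_te_t$ for every $t\le T$, where $\zeta$ is the token sum of any fixed balanced sentence. Summing over $t$ gives $(T-1)\zeta$, so the span contains each $e_t$. Thus $V_i=\sqrt T\,u_iv^*$. The two norm identities are now the equations $f=y$ for $y=1$ and $y=-1$.
\end{proof}

\subsection{A Remark on the Kink of the ReLU}

The proof in \citep{liu} evaluates the trace with the convention $\sigma'(0)=0$, which amounts to taking $\chi(0)=0$. This is correct away from kinks. It cannot serve as the definition of flatness, because transfer would then fail for every $m\ge3$.

To see this, let $Q=K=0$, $v=e_1+e_{T+1}$ and $c=(m\sqrt T)^{1/2}$. Take
\[
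(u_1,u_2,u_3)=(c,c,-c),\qquad(V_1,V_2,V_3)=c\sqrt T\,\Big(\frac{v^*+v}2,\ \frac{v^*-v}2,\ -v^*\Big),
\]
and set all other neurons to zero. We always have $\langle v,z(x)\rangle=\pm1$. So on each $x\in\mathcal X$ exactly one neuron has $s_i>0$, and for it $s_i=u_iy/\sqrt T$. The model has zero loss and attains the minimum in \eqref{eq:sos} with $\chi(0)=0$.

Downstream, a balanced sentence activates only neuron 1 or only neuron 2, depending on its first bracket. A head with zero population loss must therefore ignore both. It then outputs $0$ whenever $g^*>0$, a contradiction. Under definition \eqref{eq:S}, the neurons at the kink contribute a positive amount, and this model is not flattest.

\end{document}
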